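# On boosting kernel regression with arbitrary designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $L_2$ boosting of the Nadaraya-Watson estimator with no assumption on the design points. Di Marzio and Taylor (2008) proved that its bias vanishes exponentially, with constants that depend on the design. For a class of kernels with polynomial tails we remove this dependence, in every dimension. For Student kernels we also find the exact order of the worst-case mean squared error as a function of sample size, bandwidth and number of iterations. This yields the minimax rate for every smoothness on every design, and the least number of iterations that guarantees it. Some condition on the tails is necessary. For every positive definite kernel with tails lighter than exponential, boosting can multiply the squared bias by $n^{1-\epsilon}$. With the gaussian kernel, no polynomial number of iterations improves the worst-case exponent beyond that of Lipschitz regression.

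*Key words:* Bias Reduction; Fixed Design; Heavy Tails; Minimax Rate; Non-normal Matrices; Positive Definite Kernels; Twicing.

## 1 Introduction

### 1.1 Objectives and motivation

$L_2$ boosting (Friedman, 2001) improves a crude smoother by repeatedly fitting its residuals, and so continues the twicing of Tukey (1977). Its theory is most complete for symmetric hat matrices, where bias and variance can be read from the eigenvalues (Bühlmann and Yu, 2003).

The Nadaraya-Watson (N-W) smoother is not symmetric. Di Marzio and Taylor (2008) introduced its boosted version, $L_2$BoostNW, and showed that positive definite kernels place the eigenvalues in $(0,1]$. Their main result, Theorem 2 of that paper, states that the averaged squared bias then tends to zero exponentially and that the averaged variance tends to $\sigma^2$. Their formulas contain a non-orthogonal matrix of eigenvectors together with its inverse, and both change with the design. The theorem therefore describes the limit for one sample, but does not say how large the error is when the algorithm is stopped. Park, Lee and Ha (2009) later obtained rates for a fixed number of iterations, at interior points and under a smooth, positive design density.

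We return to the setting of the original theorem, in which the design points are arbitrary, and seek bounds whose constants do not depend on them. Section 2 gives such bounds for heavy-tailed kernels and shows that, for Student kernels, every term is sharp. Section 3 shows that they fail for all light-tailed kernels, including the gaussian and the triangular. Section 4 relates the results to earlier work. All proofs are in the Appendix.

### 1.2 $L_2$ boosting and the N-W smoother

Let $x_1,\dots,x_n$ be any points of $\mathbb R^D$, ties allowed, and let
$$y_i=m(x_i)+\varepsilon_i ,$$
where the errors are i.i.d. with mean zero and variance $\sigma^2>0$. For a random design, all statements hold conditionally on the covariates.

Throughout, the kernel $K$ is continuous, non-negative, even and positive definite, and is scaled so that $K(0)=1$. For a bandwidth $h>0$ put
$$\mathbf K_{ij}:=K\Big(\frac{x_i-x_j}{h}\Big),\qquad d_i:=\sum_j\mathbf K_{ij},\qquad \mathbf N:=\operatorname{diag}(1/d_i),\qquad \mathbf P:=\mathbf{NK}.$$
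The algorithm starts from $\widehat{\mathbf m}_0=\mathbf{Py}$ and computes $\widehat{\mathbf m}_b=\widehat{\mathbf m}_{b-1}+\mathbf P(\mathbf y-\widehat{\mathbf m}_{b-1})$ for $b=1,\dots,B$. Thus $\widehat{\mathbf m}_b=\mathbf M_b\mathbf y$, where $\mathbf M_b:=\mathbf I-(\mathbf I-\mathbf P)^{b+1}$. With $\mathbf m:=(m(x_i))_i$, the accuracy measures of Di Marzio and Taylor are
$$\text{ave-bias}^2=\frac1n\|(\mathbf I-\mathbf P)^{b+1}\mathbf m\|^2,\qquad \text{ave-var}=\frac{\sigma^2}{n}\|\mathbf M_b\|_F^2,$$
and their sum, ave-MSE. Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

The matrix $\mathbf P$ is stochastic and similar to $\mathbf S:=\mathbf N^{1/2}\mathbf K\mathbf N^{1/2}\succeq0$. Its eigenvalues therefore lie in $[0,1]$, and we call the smallest $\lambda_{\min}$. Since $1\le d_i\le n$, the similarity gives
$$\|(\mathbf I-\mathbf P)^{b+1}\|\le\sqrt n\,(1-\lambda_{\min})^{b+1}.\tag{1}$$

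For $s,L>0$, let $\mathcal H(s,L)$ be the class of functions on $\mathbb R^D$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The worst-case risk is
$$\mathcal R_n(h,b):=\sup_{x_1,\dots,x_n\in[0,1]^D}\ \sup_{m\in\mathcal H(s,L)}\text{ave-MSE}.$$
Positive constants $c$ and $C$, and those implicit in $\asymp$, may depend on fixed parameters such as $K,D,s,L,\sigma$. They never depend on $n$, $h$, $b$ or the design.

## 2 $L_2$ boosting with heavy-tailed kernels

### 2.1 Properties of $L_2$BoostNW

Write $\widetilde K(\xi):=\int K(x)e^{-\mathrm i\xi\cdot x}dx$. Let $\alpha$ be a real number such that
$$2k+D+1\le\alpha\le4k\quad\text{for some integer }k.\tag{2}$$
Every $\alpha\ge2D+6$ qualifies, and so does $\alpha=4$ when $D=1$. Consider the conditions

- (H1) $K(x)\asymp(1+|x|)^{-\alpha}$;
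- (H2) $|\partial^\beta\widetilde K|\le C\widetilde K$ for all multi-indices with $|\beta|\le2k$.

A *Student kernel* is $K(x)=(1+|x|^2)^{-\alpha/2}$ with $\alpha$ as in (2). It is symmetric, unimodal, positive definite and of second order, so it belongs to the class of Di Marzio and Taylor. It satisfies (H1) and (H2) by Lemma 3 in the Appendix.

**Theorem 1** *Assume (H1) and (H2), and let $0<\eta<1$. There is a constant $C$, depending only on $K$ and $\eta$, such that for every design, $h>0$ and $b\ge0$,*
$$\|(\mathbf I-\mathbf P)^{b+1}\|\le C\rho^{\,b+1},\qquad\rho:=1-(1-\eta)\lambda_{\min}.$$
*Consequently, for every $m$,*
$$\text{ave-bias}^2\le C^2\rho^{\,2(b+1)}\frac{\|\mathbf m\|^2}{n},\qquad\big|\text{ave-var}^{1/2}-\sigma\big|\le C\sigma\rho^{\,b+1}.$$

The eigenvectors have disappeared, and so has the factor $\sqrt n$ in (1). The rate is nearly the best possible, because the norm is at least $(1-\lambda_{\min})^{b+1}$. However, $\lambda_{\min}$ is tiny as soon as two design points are close. Our main result does not involve it.

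**Theorem 2** *Let $K$ be a Student kernel, let $s>0$, and put $h_b:=h/\log(b+2)$.*

*(i) For every design in $\mathbb R^D$, $h>0$, $b\ge0$ and $m\in\mathcal H(s,L)$,*
$$\text{ave-bias}^2\le CL^2\Big\{h_b^{2s}+\frac{h^2}{b+1}\Big\},\qquad\text{ave-var}\le C\sigma^2\min\Big\{1,\frac{J_h\log^D(b+2)}{n}\Big\},$$
*where $J_h$ is the number of cubes $h(a+[0,1)^D)$, $a\in\mathbb Z^D$, that contain a design point.*

*(ii) Uniformly in $n\ge2$, $0<h\le1$ and $b\ge0$,*
$$\mathcal R_n(h,b)\asymp h_b^{2s}+\frac{h^2}{b+1}+\min\Big\{1,\frac1{nh_b^D}\Big\}.\tag{3}$$

The first and third terms of (3) are those of a method of arbitrarily high order with bandwidth $h_b$, even though $K$ has only finitely many moments. The middle term is the price of an irregular design. The variance bound quantifies resistance to overfitting: squaring the number of iterations multiplies it by a constant only.

### 2.2 Optimal values of $h$ and $B$

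The benchmark is the minimax rate $n^{-2s/(2s+D)}$ (Stone, 1982). With normal errors no estimator improves on it for all designs. Indeed, equal replication on a grid of $r^D$ points, with $r\asymp n^{1/(2s+D)}$, gives independent normal means whose range and standard error are both of order $r^{-s}$. The next statement is read directly from (3).

**Corollary 1** *For a Student kernel and sequences $h\le1$ and $B$, we have $\mathcal R_n(h,B)=O(n^{-2s/(2s+D)})$ if and only if*
$$h\asymp n^{-1/(2s+D)}\log(B+2)\qquad\text{and}\qquad\frac{B+1}{\log^2(B+2)}\ge c\,n^{2(s-1)/(2s+D)}$$
*for some $c>0$. For $s>1$, the least sufficient number of iterations has exact order $n^{2(s-1)/(2s+D)}\log^2n$.*

Di Marzio and Taylor observed that the best bandwidth grows with $B$. Corollary 1 shows that for Student kernels the growth is logarithmic. It also shows that $B=n$ suffices for every $s$, which leaves only $h$ to be selected. We use the criterion of Mallows (1973).

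**Corollary 2** *Let $K$ be a Student kernel, let $\sigma$ be known and let $\mathrm E\varepsilon_1^4<\infty$. Take $B=n$, and let $\widehat h$ minimize $\|\mathbf y-\mathbf M_B\mathbf y\|^2+2\sigma^2\operatorname{trace}\mathbf M_B$ over $h=2^{-j}$, $0\le j\le\log_2n$. Then for every $s>0$, every $m\in\mathcal H(s,L)$ and every design in $[0,1]^D$,*
$$n^{-1}\mathrm E\|\widehat{\mathbf m}_B(\widehat h)-\mathbf m\|^2\le Cn^{-2s/(2s+D)}.$$

## 3 $L_2$ boosting with light-tailed kernels

### 3.1 $L_2$BoostNW can inflate the bias of the N-W estimator

Let $e_1$ be the first coordinate vector. If $0\le m\le1$, the N-W estimator has $\text{ave-bias}^2\le1$, while (1) gives only $\text{ave-bias}^2\le n$ after boosting. For light tails the latter bound is essentially attained.

**Theorem 3** *Suppose that $K(te_1)^{1/t}\to0$ as $t\to\infty$, and let $0<\epsilon<1$. For all large $n$ and all $h>0$, there are a design on a segment of length at most $Ch\log n$, a step $b\le C\log n$ and a function $0\le m\le1$ such that*
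$$\text{ave-bias}^2\ge n^{1-\epsilon},\qquad\text{ave-var}\ge\sigma^2n^{-\epsilon}.$$
*One may take $m(x)=\chi((x-x^*)/h)$, where $x^*$ is a design point and $\chi$ is a fixed smooth function of compact support.*

The theorem covers the gaussian kernel and all compactly supported positive definite kernels. Smoothness of $m$ is no protection. For $h=n^{-1/(2s+D)}$ the function $ch^sm$ lies in $\mathcal H(s,L)$, and its averaged squared bias diverges when $\epsilon$ is small. The designs in our lower bounds have ties, but by continuity the points can be made distinct.

The hypothesis cannot be weakened to exponential decay.

**Proposition 1** *If $D=1$ and $K(x)=1/\cosh x$, then $\|\mathbf I-\mathbf P\|\le1$ for every design and bandwidth. Hence $\text{ave-bias}^2$ is non-increasing in $b$.*

### 3.2 The gaussian kernel

Theorem 3 exhibits one bad step. For the gaussian kernel, no choice of bandwidth and polynomial stopping time avoids the difficulty.

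**Theorem 4** *Let $K(x)=e^{-|x|^2/2}$, and fix $s,\kappa>0$ and $0<\epsilon<1$. For all large $n$,*
$$\inf_{h>0}\ \min_{0\le b\le n^\kappa}\mathcal R_n(h,b)\ge n^{-2/(2+D)-\epsilon}.$$

By (3), a Student kernel reaches $n^{-2/(2+D)}$ for $s\ge1$ without any boosting, and reaches $n^{-2s/(2s+D)}$ within $n$ steps.

## 4 Discussion

### 4.1 Links to previous work

The closest result on rates is that of Park, Lee and Ha (2009). For $D=1$ they attain the optimal rate with $B$ fixed, at interior points, when the design density is positive and has smoothness $s-1$. Corollary 1 needs no design density and counts boundary points in the error. It also shows that, in this generality, $B$ must grow with $n$ when $s>1$. Those authors asked whether data-driven tuning adapts to $s$. Corollary 2 gives such a result, for a selector and a loss different from theirs.

Other rate results concern symmetric learners. They cover smoothing splines (Bühlmann and Yu, 2003), thin-plate splines on quasi-uniform designs (Cornillon, Hengartner and Matzner-Løber, 2014), a symmetrized kernel smoother (Chatla, 2022), and regularization in gaussian reproducing kernel spaces (Eberts and Steinwart, 2013; Lin and Reimherr, 2025). These methods do not divide by the row sums $d_i$, which is the source of the growth in Theorem 3.

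For non-symmetric learners, Cornillon et al. (2014) show that positive definiteness of the kernel is necessary for convergence. Dombry and Esstafa (2020) characterize boundedness of the boosting path for a fixed sample. Sinha et al. (2025) obtain contraction for related algorithms in a norm derived from the smoother. To our knowledge, Euclidean bounds that are uniform over designs have not been given before.

Several of our tools are borrowed. Conjugation by slowly varying weights goes back to Combes and Thomas (1973). The positivity behind Lemma 2 and Proposition 1 is analogous to Maz'ya's weighted positivity in potential theory (see Eilertsen, 2000). Band-limited and polynomial approximation for analytic kernels appear in van der Vaart and van Zanten (2009) and Belkin (2018). Transient growth of non-normal matrices is treated by Trefethen and Embree (2005). The proof of Corollary 2 is a standard argument in the spirit of Li (1987).

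### 4.2 Conclusions

Positive definiteness ensures that $L_2$BoostNW converges, while the tails of the kernel govern how it behaves before the limit. Our results concern the error at the design points and the worst case over designs. They do not rank kernels on regular designs, and we have not tracked how the constants grow with $D$ and $\alpha$. We also leave open which kernels with exponential tails obey a design-free bound.

## Appendix

Dividing the design by $h$, we take $h=1$ inside the kernel unless stated otherwise. For a positive semidefinite matrix $\mathbf X$ write $\|u\|_{\mathbf X}^2:=u^*\mathbf Xu$. For integrable $K$, the transform $\widetilde K$ is non-negative and integrable, and
$$u^*\mathbf Kv=(2\pi)^{-D}\int\overline{\widetilde u}\,\widetilde v\,\widetilde K\,d\xi,\qquad\widetilde u(\xi):=\sum_ju_je^{-\mathrm i\xi\cdot x_j}.\tag{4}$$
Put $p(x):=(1+|x|^2)^k$.

**Lemma 1** *Assume (H1) and (H2). There are $t_0$ and $C$ such that for all $t\ge t_0$, $z\in\mathbb R^D$ and $u,v\in\mathbb C^n$,*
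$$\Big|\sum_{i,j}\bar u_iv_j\mathbf K_{ij}\frac{p((x_i-z)/t)}{p((x_j-z)/t)}-u^*\mathbf Kv\Big|\le\frac Ct\|u\|_{\mathbf K}\|v\|_{\mathbf K}.$$

**Proof:** For $|\beta|\le2k$ the function $x^\beta K$ is integrable, with transform $\mathrm i^{|\beta|}\partial^\beta\widetilde K$. Fourier inversion, (H2) and the Cauchy-Schwarz inequality give
$$\Big|\sum_{i,j}\bar u_iv_j(x_i-x_j)^\beta\mathbf K_{ij}\Big|\le C\|u\|_{\mathbf K}\|v\|_{\mathbf K}.\tag{5}$$

Define the *multiplier norm* of a function $\phi$ as the least $M$ such that $\|(\phi(x_j)v_j)_j\|_{\mathbf K}\le M\|v\|_{\mathbf K}$ for all designs and all $v$. By (H2) and Gronwall's inequality, $\widetilde K(\xi+\zeta)\le e^{2C_0|\zeta|}\widetilde K(\xi)$ for some $C_0$. By (4), the multiplier norm of $e^{\mathrm i\zeta\cdot x}$ is then at most $e^{C_0|\zeta|}$.

Let $\phi_0(x):=(1+|x|^2)^{-1}$, and let $\phi_l$ be $\phi_0$ times the $l$th coordinate. With $Z$ standard normal in $\mathbb R^D$,
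$$\phi_0(x)=\int_0^\infty e^{-r}\,\mathrm Ee^{\mathrm i\sqrt{2r}Z\cdot x}dr,\qquad\phi_l(x)=-\mathrm i\int_0^\infty\frac{e^{-r}}{\sqrt{2r}}\,\mathrm E\big[Z_le^{\mathrm i\sqrt{2r}Z\cdot x}\big]dr.$$
For $t\ge t_0:=\max(1,2C_0)$ we have $C_0\sqrt{2r}|Z|/t\le r/2+|Z|^2/4$. Hence the functions $\phi_l((\cdot-z)/t)$, $0\le l\le D$, have multiplier norms bounded uniformly in $z$ and $t$.

We have $\partial_lp=2k\phi_lp$, and the derivatives of $\phi_0,\dots,\phi_D$ are polynomials in these same functions. By induction $\partial^\beta p/p$ is such a polynomial, so $(\partial^\beta p/p)((\cdot-z)/t)$ also has bounded multiplier norm. Finally, $p$ is a polynomial of degree $2k$, so
$$\frac{p((x_i-z)/t)}{p((x_j-z)/t)}-1=\sum_{1\le|\beta|\le2k}\frac{(x_i-x_j)^\beta}{\beta!\,t^{|\beta|}}\,\frac{\partial^\beta p}{p}\Big(\frac{x_j-z}t\Big).$$
Apply (5) to each term. $\square$

**Lemma 2** *Assume (H1) and (H2), and let $0<\eta<1$. There are a diagonal matrix $\boldsymbol\Theta$ with diagonal entries in $[c,C]$, and a real symmetric $\mathbf G$ with $\lambda_{\min}\mathbf I\preceq\mathbf G\preceq\mathbf I$, such that $\mathbf A:=\boldsymbol\Theta\mathbf P\boldsymbol\Theta^{-1}$ satisfies*
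$$|u^*(\mathbf A-\mathbf G)v|\le\eta\|u\|_{\mathbf G}\|v\|_{\mathbf G},\qquad u,v\in\mathbb C^n.\tag{6}$$

**Proof:** Fix $t\ge t_0$ with $C/t\le\eta$ in Lemma 1. Let $a$ range over $\{0\}$ if $\alpha=4k$, and over all integers $a\ge0$ otherwise. For $1\le l\le n$ put
$$\omega_{la}(x):=\frac{2^{-a\alpha/2}}{p\big((x-x_l)/(2^at)\big)},\qquad w_i:=\sum_{l,a}\omega_{la}(x_i)^2.$$
We have $\sum_a\omega_{la}(x)^2\asymp(1+|x-x_l|)^{-\alpha}$. This is immediate if $\alpha=4k$. Otherwise, split the sum at $2^a=1+|x-x_l|$ and compare each part with a geometric series. By (H1), therefore, $w_i\asymp d_i$. Define
$$\boldsymbol\Theta:=\operatorname{diag}\sqrt{d_i/w_i},\qquad\mathbf E_{la}:=\operatorname{diag}\big(\omega_{la}(x_i)/\sqrt{w_i}\big),\qquad\mathbf G:=\sum_{l,a}\mathbf E_{la}\mathbf S\mathbf E_{la}.$$
Since $\sum\mathbf E_{la}^2=\mathbf I$, the bounds $\lambda_{\min}\mathbf I\preceq\mathbf S\preceq\mathbf I$ pass to $\mathbf G$.

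Put $u^{la}_i:=u_i\,\omega_{la}(x_i)/\sqrt{d_iw_i}$, and define $v^{la}$ likewise. Then
$$u^*\mathbf Gv=\sum_{l,a}(u^{la})^*\mathbf Kv^{la}.\tag{7}$$
Also $\mathbf A_{ij}=\mathbf K_{ij}w_j/\sqrt{d_iw_id_jw_j}$. Expanding the factor $w_j$ in the numerator gives
$$u^*\mathbf Av=\sum_{l,a}\sum_{i,j}\overline{u_i^{la}}\,v_j^{la}\,\mathbf K_{ij}\frac{\omega_{la}(x_j)}{\omega_{la}(x_i)}.$$
By Lemma 1, the two expressions differ by at most $\eta\sum_{l,a}\|u^{la}\|_{\mathbf K}\|v^{la}\|_{\mathbf K}$. The Cauchy-Schwarz inequality and (7) now give (6). $\square$

**Proof of Theorem 1:** By (6) and two applications of the Cauchy-Schwarz inequality,
$$\begin{aligned}|u^*(\mathbf I-\mathbf A)v|&\le\|u\|_{\mathbf I-\mathbf G}\|v\|_{\mathbf I-\mathbf G}+\eta\|u\|_{\mathbf G}\|v\|_{\mathbf G}\\&\le\|u\|_{\mathbf I-(1-\eta)\mathbf G}\|v\|_{\mathbf I-(1-\eta)\mathbf G}\le\rho\|u\|\|v\|.\end{aligned}$$
So $\|\mathbf I-\mathbf A\|\le\rho$, and $(\mathbf I-\mathbf P)^{b+1}=\boldsymbol\Theta^{-1}(\mathbf I-\mathbf A)^{b+1}\boldsymbol\Theta$ has norm at most $C\rho^{b+1}$. This gives the bias bound. For the variance, use $\big|\|\mathbf M_b\|_F-\sqrt n\big|\le\sqrt n\,\|(\mathbf I-\mathbf P)^{b+1}\|$. $\square$

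**Lemma 3** *A Student kernel satisfies (H1), (H2) and $\widetilde K(\xi)\ge ce^{-|\xi|}$. It extends holomorphically to $|\operatorname{Im}z|<1$, and $|K(z)|\le CK(\operatorname{Re}z)$ for $|\operatorname{Im}z|\le3/4$.*

**Proof:** Condition (H1) is clear. We have $\widetilde K(\xi)=c|\xi|^\nu\mathcal K_\nu(|\xi|)>0$, where $\nu=(\alpha-D)/2>1/2$ and $\mathcal K_\nu$ is the modified Bessel function (Wendland, 2005, Chapter 6). On $|\xi|\le1$ both claims about $\widetilde K$ follow from positivity and the continuity of its derivatives up to order $2k$. On $|\xi|\ge1$ they follow from
$$(r^\mu\mathcal K_\mu(r))'=-r^\mu\mathcal K_{\mu-1}(r),\qquad\mathcal K_\mu(r)\sim\sqrt{\pi/(2r)}\,e^{-r}\quad(r\to\infty),$$
which hold for every real $\mu$. Finally, $\operatorname{Re}(1+z\cdot z)=1+|\operatorname{Re}z|^2-|\operatorname{Im}z|^2$. This is positive for $|\operatorname{Im}z|<1$, and at least $\frac7{16}(1+|\operatorname{Re}z|^2)$ for $|\operatorname{Im}z|\le3/4$. $\square$

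**Lemma 4** *Let $K$ be a Student kernel. Let $f$ be entire and real on $\mathbb R^D$, with $|f(x+z)-f(x)|\le\gamma(1+|z|)$ for real $x$ and $|\operatorname{Im}z|\le3/4$. Then $\mathbf f:=(f(x_i))_i$ satisfies*
$$n^{-1}\|(\mathbf I-\mathbf P)^{b+1}\mathbf f\|^2\le C\gamma^2/(b+1).$$

**Proof:** We use Lemma 2, and the notation of its proof, with $\eta=1/2$. For a complex unit vector $u$, put $\zeta=u^*\mathbf Au$ and $g=u^*\mathbf Gu\in[0,1]$. By (6), $|\zeta-g|\le g/2$, so
$$|\zeta(1-\zeta)^b|\le\tfrac32g(1-g/2)^b\le3/(b+1).$$
Crouzeix and Palencia (2017) prove that $\|q(\mathbf A)\|\le(1+\sqrt2)\max_{\|u\|=1}|q(u^*\mathbf Au)|$ for every polynomial $q$. Hence $\|\mathbf A(\mathbf I-\mathbf A)^b\|\le C/(b+1)$.

Now let $u_0$ be a real unit vector and set $u:=(\mathbf I-\mathbf A^T)^bu_0$. Then $\|u\|\le1$, and (6) gives
$$\|u\|_{\mathbf G}^2\le2u^T\mathbf A^Tu\le C/(b+1).\tag{8}$$

Define $F_l(z):=p(z/t)K(z)\{f(x_l+z)-f(x_l)\}$. By Lemma 3 and (2), $|F_l(z)|\le C\gamma(1+|\operatorname{Re}z|)^{-D}$ for $|\operatorname{Im}z|\le3/4$. The Paley-Wiener theorem for tubes (Stein and Weiss, 1971, Chapter III, Section 2) gives
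$$\int|\widetilde F_l(\xi)|^2e^{-2y\cdot\xi}d\xi=(2\pi)^D\int|F_l(x+\mathrm iy)|^2dx\le C\gamma^2,\qquad|y|<3/4.$$
Choose finitely many $y$ of length $2/3$ such that $\max_y(-2y\cdot\xi)\ge|\xi|$ for all $\xi$. Summing over them and using Lemma 3, we get $\int|\widetilde F_l|^2/\widetilde K\le C\gamma^2$. By Fourier inversion and (4), $|\sum_iv_iF_l(x_i-x_l)|\le C\gamma\|v\|_{\mathbf K}$ for every $v$.

Since $((\mathbf I-\mathbf P)\mathbf f)_i=d_i^{-1}\sum_l\mathbf K_{il}\{f(x_i)-f(x_l)\}$, we obtain
$$\begin{aligned}u_0^T\boldsymbol\Theta(\mathbf I-\mathbf P)^{b+1}\mathbf f&=u^T\boldsymbol\Theta(\mathbf I-\mathbf P)\mathbf f=\sum_l\sum_iu_i^{l0}F_l(x_i-x_l)\\&\le C\gamma\sum_l\|u^{l0}\|_{\mathbf K}\le C\gamma\sqrt n\,\|u\|_{\mathbf G},\end{aligned}$$
where the last step uses (7). Apply (8) and maximize over $u_0$. $\square$

**Proof of Theorem 2(i):** *Bias.* After rescaling, the regression function is $f(x)=m(hx)$. Let $\psi$ be a real Schwartz function whose transform is supported in the unit ball and equals 1 near the origin. For $\Omega\ge1$ let $f_\Omega$ be the convolution of $f$ with $\Omega^D\psi(\Omega\,\cdot)$.

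The function $\psi$ has integral 1 and vanishing higher moments, and $\nabla\psi$ has integral 0. Taylor's formula and the bound $|f(x+y)-f(x)|\le CL(h|y|)^{\min(s,1)}$ therefore give
$$\|f-f_\Omega\|_\infty\le CL(h/\Omega)^s,\qquad\|\nabla f_1\|_\infty\le CL(h+h^s).$$
A bounded function $g$ with spectrum in the ball of radius $\Omega$ is entire, and obeys the classical bound $|g(z)|\le e^{\Omega|\operatorname{Im}z|}\|g\|_\infty$. Apply this to $\nabla f_1$ and to $f_\Omega-f_1$. It shows that $f_\Omega$ satisfies the hypothesis of Lemma 4 with $\gamma=CL(h+h^se^\Omega)$. Using Theorem 1 for $f-f_\Omega$, we find
$$\text{ave-bias}^2\le CL^2\Big\{(h/\Omega)^{2s}+\frac{h^2+h^{2s}e^{2\Omega}}{b+1}\Big\}.$$
Take $\Omega=1+\frac14\log(b+1)$, and note that $h^{2s}(b+1)^{-1/2}\le Ch_b^{2s}$.

*Variance.* By Theorem 1, $\|\mathbf P\|\le C$ and $\|\mathbf M_b\|\le C$. In particular $\text{ave-var}\le C\sigma^2$.

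Cover the rescaled design by at most $CJ_h$ balls of radius $1/4$, and assign each $x_i$ to a ball containing it, with centre $a$ say. By Lemma 3, the function $\zeta\mapsto K(a-x_j+\zeta(x_i-a))$ is holomorphic and bounded by $C\mathbf K_{ij}$ on $|\zeta|\le2$. By Cauchy's estimates, its Taylor polynomial of degree less than $r$, evaluated at $\zeta=1$, differs from $\mathbf K_{ij}$ by at most $C2^{-r}\mathbf K_{ij}$. On each ball this approximation is a polynomial in $x_i$ of degree less than $r$.

Dividing row $i$ by $d_i$, we obtain a matrix $\mathbf P_r$ of rank at most $CJ_hr^D$ with $|\mathbf P-\mathbf P_r|\le C2^{-r}\mathbf P$ entrywise. Hence $\|\mathbf P-\mathbf P_r\|\le C2^{-r}$. Moreover $\mathbf M_b=\{\sum_{j=0}^b(\mathbf I-\mathbf P)^j\}\mathbf P$, and the sum has norm at most $C(b+1)$. So for each $r\ge0$, all but $CJ_hr^D$ singular values of $\mathbf M_b$ are at most $C\min\{1,(b+1)2^{-r}\}$. Therefore
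$$\|\mathbf M_b\|_F^2\le CJ_h\sum_{r\ge0}(r+1)^{D-1}\min\{1,(b+1)^24^{-r}\}\le CJ_h\log^D(b+2).\qquad\square$$

**Replicated designs.** All the lower bounds use distinct *sites* $z_j$ with multiplicities $\mu_j\ge1$. We call such a design *balanced* if the multiplicities differ by at most one. Indexing now by sites, put
$$\mathbf T_{ij}:=K(z_i-z_j),\qquad d_i=\sum_j\mathbf T_{ij}\mu_j,\qquad\mathbf W:=\operatorname{diag}\sqrt{\mu_j/d_j}\preceq\mathbf I.$$
On vectors that are constant at each site, $\mathbf P$ acts as $\mathbf Q:=(\mathbf T_{ij}\mu_j/d_i)$. This matrix is similar to $\bar{\mathbf S}:=\mathbf{WTW}$, and
$$\big((\mathbf I-\mathbf Q)^r\big)_{ij}=\sqrt{\frac{\mu_jd_j}{\mu_id_i}}\,\big((\mathbf I-\bar{\mathbf S})^r\big)_{ij}.\tag{9}$$
Let $i\ne j$ and $r=b+1$. In any row of $\mathbf M_b$ belonging to site $i$, the $\mu_j$ entries belonging to site $j$ sum to $-((\mathbf I-\mathbf Q)^r)_{ij}$. By the Cauchy-Schwarz inequality,
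$$\text{ave-var}\ge\frac{\sigma^2\mu_i}{n\mu_j}\big((\mathbf I-\mathbf Q)^r\big)_{ij}^2=\frac{\sigma^2d_j}{nd_i}\big((\mathbf I-\bar{\mathbf S})^r\big)_{ij}^2.\tag{10}$$

We also use an *interpolation remark*. If the sites are at least $1/J$ apart in the original units, with $J\ge1$, then any values bounded by $cJ^{-s}$ are taken at the sites by some $m\in\mathcal H(s,L)$. A sum of disjoint smooth bumps does this.

**Lemma 5** *Let $K$ be a Student or gaussian kernel, and let $n\ge2$, $h\le1$ and $b\ge0$. Then*
$$\mathcal R_n(h,b)\ge\frac{ch^2}{b+1}\qquad\text{and}\qquad\mathcal R_n(h,b)\ge c\min\Big\{1,\frac1{nh^D}\Big\}.$$
*For a Student kernel, $h$ may be replaced by $h_b$ in the second bound.*

**Proof:** Take a balanced design on the rescaled sites $0$ and $\tau e_1$, with $\tau=c(b+1)^{-1/2}$. For small $c$, the second eigenvalue of the stochastic matrix $\mathbf Q$ is
$$\lambda=\det\mathbf Q\le1-K(\tau e_1)^2\le1/(2b+2).$$
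Each application of $\mathbf I-\mathbf Q$ multiplies the difference of the two coordinates by $1-\lambda$, and $(1-\lambda)^{b+1}\ge1/2$. For $m(x)=c\sin(e_1\cdot x)$, the bias at one of the sites is therefore at least $ch\tau$ in modulus. That site carries at least $n/3$ points, which proves the first bound.

Next, for $\delta\le C$, take a balanced design on $J\asymp\min\{n,(h\delta)^{-D}\}$ points of $\delta\mathbb Z^D\cap[0,1/h]^D$. Restrict (4) to the cube $[-\pi/\delta,\pi/\delta]^D$ and apply Parseval's identity. This gives $\mathbf T\succeq\delta^{-D}(\min\widetilde K)\mathbf I$, the minimum being over that cube. Since $d_j\le C\mu_j\delta^{-D}$, we get $\bar{\mathbf S}\succeq c(\min\widetilde K)\mathbf I$.

With $\delta=1$, the matrix $\mathbf M_b$ thus has $J$ eigenvalues bounded away from zero. For a Student kernel the same holds with $\delta=\pi\sqrt D/\log(b+2)$, because then $\min\widetilde K\ge c/(b+2)$. By Schur's inequality $\|\mathbf M_b\|_F^2$ is at least the sum of the squared eigenvalues, so $\text{ave-var}\ge cJ/n$. $\square$

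**Proof of Theorem 2(ii):** The upper bound follows from (i), since $J_h\le(2/h)^D$. By Lemma 5, it remains to show that $\mathcal R_n(h,b)\ge ch_b^{2s}$.

By (i), $\|\mathbf M_b\|_F^2\le C_1h_b^{-D}$ for all designs in the unit cube. Choose an integer $J\asymp1/h_b$ with $J^D\ge4C_1h_b^{-D}$. If $J^D>n$, Lemma 5 already gives $\mathcal R_n(h,b)\ge c$, which suffices.

Otherwise take a balanced design on a grid of $J^D$ sites, with spacing $1/J$ in the original units. Let $v_j\in\mathbb R^n$ be the normalized indicator of site $j$. These vectors are orthonormal, so
$$\sum_j\|(\mathbf I-\mathbf M_b)v_j\|^2\ge\tfrac12J^D-\|\mathbf M_b\|_F^2\ge\tfrac14J^D.$$
By the interpolation remark, we may give $m$ the values $\pm cJ^{-s}$ at the sites, with independent fair signs. Since $\mu_j\ge n/(2J^D)$, the mean of $\text{ave-bias}^2$ over the signs is at least $cJ^{-2s}$. $\square$

**Proof of Corollary 2:** For each candidate $h$ put
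$$\ell_h:=\|\mathbf M_B\mathbf y-\mathbf m\|^2,\qquad Z_h:=\boldsymbol\varepsilon^T(\mathbf M_B\mathbf y-\mathbf m)-\sigma^2\operatorname{trace}\mathbf M_B,\qquad V_h:=2Z_h-\ell_h/2.$$
Then $\mathrm EZ_h=0$, and the criterion equals $\|\boldsymbol\varepsilon\|^2+\ell_h-2Z_h$. So for every candidate $h$,
$$\ell_{\widehat h}/2\le\ell_h-2Z_h+\sum_{h'}(V_{h'})_+.$$
The fourth moment condition gives $\operatorname{var}(\boldsymbol\varepsilon^T\mathbf X\boldsymbol\varepsilon)\le C\|\mathbf X\|_F^2$ for any $\mathbf X$. As $\|\mathbf M_B\|\le C$ by Theorem 1, it follows that
$$\operatorname{var}V_h\le C\{\|(\mathbf I-\mathbf M_B)\mathbf m\|^2+\|\mathbf M_B\|_F^2\}\le C\,\mathrm E\ell_h.$$
The inequality $x_+\le(x+a)^2/(4a)$, with $a=\mathrm E\ell_h/2=-\mathrm EV_h$, now gives $\mathrm E(V_h)_+\le C$. Hence $\mathrm E\ell_{\widehat h}\le2\min_h\mathrm E\ell_h+C\log(2n)$. Some candidate satisfies $h\asymp n^{-1/(2s+D)}\log(n+2)$, and Theorem 2(i) completes the proof. $\square$

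**Proof of Theorem 3:** Write $K(t)$ for $K(te_1)$, and let $t_1$ be the largest solution of $K(t)=1/4$. The function $(K(t)/32)^{1/t}$ is continuous on $[t_1,\infty)$, positive at $t_1$, and tends to zero. It therefore attains its maximum at some $\delta$. With $a:=K(\delta)\in(0,1/4]$ and $k_j:=K(j\delta)$, maximality gives
$$k_j\le32^{1-j}a^j,\qquad j\ge1.\tag{11}$$

Fix an integer $q\ge2$ with $q^{-\epsilon/4}\le a/2$, and define $J$ by $2q^J\le n<2q^{J+1}$. Take the sites $z_j=j\delta e_1$, $0\le j\le J$. Put $\mu_j=q^j$ for $j<J$, and place the remaining $\mu_J\ge n/2$ points at $z_J$. Then $q^j\le\mu_j\le2q^{j+1}$ for all $j$. Consequently $d_j\le\Gamma\mu_j$, where $\Gamma:=2q\sum_{l\in\mathbb Z}k_lq^l$ is finite by hypothesis.

By (11), the off-diagonal row sums of $\mathbf T$ are below $2/3$. Hence $\mathbf T\succeq\mathbf I/3$ and $\bar{\mathbf S}\succeq\lambda\mathbf I$, where $\lambda:=1/(3\Gamma)$. By (9), the numbers $E_r:=((\mathbf I-\mathbf Q)^r)_{0J}$ satisfy
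$$|E_r|\le n(1-\lambda)^r,\qquad\sum_{r\ge1}E_r=(\mathbf Q^{-1})_{0J}=d_J(\mathbf T^{-1})_{0J}.\tag{12}$$

Up to sign, the cofactor that gives $(\mathbf T^{-1})_{0J}$ is the determinant of $(k_{i+1-j})_{0\le i,j<J}$. Multiply the $(i,j)$ entry by $(8/a)^{i-j}$, which leaves the determinant unchanged. The diagonal entries equal $a$. In each row, the entries to the left of the diagonal sum to at most $a/3$ by (11), and those to the right sum to at most $a/7$. By Gershgorin's theorem all eigenvalues have modulus at least $a/2$. Since $\det\mathbf T\le1$ by Hadamard's inequality,
$$|(\mathbf T^{-1})_{0J}|\ge(a/2)^J\ge n^{-\epsilon/4}.$$

The series in (12) thus has modulus at least $n^{1-\epsilon/4}/2$. Its terms with $r>\lceil\lambda^{-1}\log n\rceil$ contribute at most $1/\lambda$. So for large $n$, some $1\le r\le C\log n$ has $|E_r|\ge n^{1-\epsilon/3}$.

Take $b=r-1$, and let $m$ be a bump equal to 1 at $z_J$ and 0 at the other sites. The bias at $z_0$ is $-E_r$, so $\text{ave-bias}^2\ge n^{1-2\epsilon/3}$. By (10), $\text{ave-var}\ge\sigma^2n^{-2\epsilon/3}$. $\square$

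**Proof of Proposition 1:** Put $\Psi(x,y):=K(x-y)\{K(x)+K(y)\}-K(x)K(y)$. Direct multiplication shows that
$$\big(\mathbf I-(\mathbf I-\mathbf P)(\mathbf I-\mathbf P)^T\big)_{ij}=\frac1{d_id_j}\sum_l\Psi(x_i-x_l,x_j-x_l).$$
It is therefore enough that $\Psi$ be a positive semidefinite kernel.

Let $u=\tanh x$, $v=\tanh y$ and $g(u):=u/(1+\sqrt{1-u^2})$. Then $K(x-y)=K(x)K(y)/(1-uv)$ and $1-K(x)=ug(u)$, whence
$$\Psi(x,y)=K(x)K(y)\Big\{K(x-y)+uv\,\frac{1-g(u)g(v)}{1-uv}\Big\}.$$
The function $g$ maps the unit disc holomorphically into itself, so the last fraction is positive semidefinite by Pick's theorem. So is $K(x-y)$, as one sees by expanding $(1-uv)^{-1}$. $\square$

**Proof of Theorem 4:** Put $r=b+1$. We distinguish three cases.

*Case 1: $h\le1/\log n$ and $r\le n^\epsilon$.* A weighted geometric mean of the two bounds in Lemma 5 gives $\mathcal R_n(h,b)\ge cn^{-(2+\epsilon D)/(2+D)}$ when $nh^D\ge1$. When $nh^D<1$, that lemma gives $\mathcal R_n(h,b)\ge c$.

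*Case 2: $h>1/\log n$.* In the original units, take a balanced design on the sites $(j/J)e_1$, $0\le j\le J$, where $J:=\lceil3\log^2n\rceil$. For $x,y\in[0,1]$,
$$e^{-(x-y)^2/(2h^2)}=\sum_{l\ge0}f_l(x)f_l(y),\qquad f_l(x):=e^{-x^2/(2h^2)}\frac{(x/h)^l}{\sqrt{l!}},$$
and $\sum_{l\ge J}f_l(x)^2\le2^{-J}e^{1/h^2}\le e^{-\log^2n}$. The terms with $l<J$ contribute a matrix of rank at most $J$. So the least eigenvalue of $\mathbf T$ is at most $(J+1)e^{-\log^2n}$, which is below $1/(2r)$ for large $n$. The same holds for $\bar{\mathbf S}$, because $\mathbf W\preceq\mathbf I$, and hence for $\mathbf Q$.

Scale the corresponding eigenvector of $\mathbf Q$ to have maximum modulus $cJ^{-s}$, and use the interpolation remark. Then $\text{ave-bias}^2\ge cJ^{-2s-1}$, a negative power of $\log n$.

*Case 3: $h\le1/\log n$ and $r>n^\epsilon$.* Fix an integer $q$ with $\log q\ge52/\epsilon$, define $J$ by $2q^J\le n<2q^{J+1}$, and put $\tau:=r^{-1/2}$. On the first axis take the rescaled sites
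$$z_j=5j\quad(0\le j\le J),\qquad z_-=-\tau,\qquad z_+=z_J+\tau.$$
Put one point at $z_-$ and $q^j$ points at $z_j$ for $j<J$. Share the rest as equally as possible between $z_J$ and $z_+$. For large $n$, a translate of the original design lies in the unit cube. As in the proof of Theorem 3, $1\le d_j/\mu_j\le\Gamma$ at every site, with $\Gamma$ depending only on $q$.

*Step 1: the inverse of $\mathbf T$.* Let $Z$ be a centred gaussian process with covariance $K$. Let $\mathbf C_\tau$ be the covariance matrix of
$$Z(z_0),\dots,Z(z_J),\quad\frac{Z(z_-)-Z(z_0)}\tau,\quad\frac{Z(z_+)-Z(z_J)}\tau .$$
Let $\mathbf C_0$ be its limit, in which the last two variables are $-Z'(0)$ and $Z'(z_J)$. The diagonal of $\mathbf C_0$ is 1, and its absolute off-diagonal row sums are at most $100\sum_{j\ge1}j^2e^{-25j^2/2}<1/2$. Thus $\frac12\mathbf I\preceq\mathbf C_0\preceq\frac32\mathbf I$. Also $\|\mathbf C_\tau-\mathbf C_0\|\le C\tau J\to0$.

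Let $\mathbf V$ have the two columns $\mathbf e_--\mathbf e_0$ and $\mathbf e_+-\mathbf e_J$, where the $\mathbf e_j$ are coordinate vectors indexed by sites. Then $\mathbf C_\tau=\mathbf L^T\mathbf{TL}$ with $\mathbf L:=(\mathbf e_0,\dots,\mathbf e_J,\mathbf V/\tau)$. Therefore, in operator norm,
$$\tau^2\mathbf T^{-1}=(\tau\mathbf L)\mathbf C_\tau^{-1}(\tau\mathbf L)^T=\mathbf V\mathbf R^{-1}\mathbf V^T+O(\tau J),\tag{13}$$
where $\mathbf R^{-1}$ is the last $2\times2$ block of $\mathbf C_0^{-1}$. Thus $\mathbf R$ is the conditional covariance matrix of $(-Z'(0),Z'(z_J))$ given $Z(z_0),\dots,Z(z_J)$. In particular $\det\mathbf R\le1$.

*Step 2: the entry $\mathbf R_{12}$.* Let $e(x)$ be the conditional covariance of $Z(x)$ and $Z'(z_J)$. It is the error in interpolating $(x-z_J)K(x-z_J)$ at $z_0,\dots,z_J$ from the span of the functions $K(x-z_j)$. The error is the same for $xK(x-z_J)$.

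Put $w=e^{5x}$ and $w_j=e^{25j}$. Then $K(x-z_j)=e^{-x^2/2-z_j^2/2}w^j$, so the problem is polynomial interpolation of $g(w):=w^J\log w$. Newton's formula gives
$$e(x)=\tfrac15e^{-x^2/2-25J^2/2}\,g[w_0,\dots,w_J,w]\prod_{j=0}^J(w-w_j).$$
Since $g^{(J+1)}(w)=J!/w$, the divided difference at $w=w_0=1$ is at least $1/\{(J+1)w_J\}$. For large $n$, therefore,
$$|\mathbf R_{12}|=|e'(0)|\ge\frac{e^{-25J^2/2}}{(J+1)w_J}\prod_{j=1}^J(w_j-1)\ge\frac{e^{-25J/2}}{2(J+1)}\ge e^{-13J}\ge n^{-\epsilon/4}.\tag{14}$$

*Step 3: the variance.* The columns of $\mathbf W^{-1}\mathbf V$ have disjoint supports. Write $\mathbf W^{-1}\mathbf V=\mathbf U\boldsymbol\Delta$, where $\mathbf U$ has orthonormal columns and $\boldsymbol\Delta$ is diagonal with entries in $[\sqrt2,\sqrt{2\Gamma}]$. By (13),
$$\tau^2\bar{\mathbf S}^{-1}=\mathbf{UYU}^T+O(\tau J),\qquad\mathbf Y:=\boldsymbol\Delta\mathbf R^{-1}\boldsymbol\Delta.$$
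The eigenvalues of $\mathbf Y$ lie in $[1,4\Gamma]$, and $|\mathbf Y_{12}|\ge|\mathbf R_{12}|$.

Let $\varphi(x):=e^{-1/x}$, with $\varphi(0)=0$. This function is 1-Lipschitz on $[0,\infty)$. Expanding in the two eigenbases shows that $\|\varphi(\mathbf X)-\varphi(\mathbf X')\|_F\le\|\mathbf X-\mathbf X'\|_F$ for positive semidefinite $\mathbf X$ and $\mathbf X'$. Moreover $|(1-\lambda)^r-e^{-r\lambda}|\le1/r$ on $[0,1]$, and $e^{-r\bar{\mathbf S}}=\varphi(\tau^2\bar{\mathbf S}^{-1})$. It follows that
$$\mathbf U^T(\mathbf I-\bar{\mathbf S})^r\mathbf U=\varphi(\mathbf Y)+O(\tau J^2).$$
As $\mathbf Y$ is $2\times2$, we have $\varphi(\mathbf Y)_{12}=\varphi'(\zeta)\mathbf Y_{12}$ for some $\zeta\in[1,4\Gamma]$. By (14), this entry has modulus at least $cn^{-\epsilon/4}$, whereas $\tau J^2\le n^{-\epsilon/2}\log^2n$.

Hence $|((\mathbf I-\bar{\mathbf S})^r)_{ij}|\ge cn^{-\epsilon/4}$ for some $i\in\{-,0\}$ and $j\in\{J,+\}$. For these sites $d_i\le\Gamma$ and $d_j\ge n/5$, so (10) gives $\text{ave-var}\ge cn^{-\epsilon/2}$.

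In all three cases the bound obtained exceeds $n^{-2/(2+D)-\epsilon}$ for large $n$, uniformly in $h$ and $b$. $\square$
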